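\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts, amsmath, amssymb}
\usepackage{hyperref}
\usepackage{cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OMB}{\mathrm{OMB}}

\begin{document}

\title{Tight Degree--Weight Tradeoffs for Decision Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A polynomial threshold function (PTF) for a Boolean function is a polynomial with integer coefficients that agrees with it in sign. Its weight is the sum of the absolute values of the coefficients. We ask for the least weight $W$ that suffices to compute every decision list on $n$ variables in degree $d$.

On the Boolean cube we determine $\log W$ up to a constant factor for all $1\le d\le n$. It is $\Theta(n/d^2+n^{1/3})$ over $\{0,1\}^n$ and $\Theta(n/d^2+\sqrt{n/d}+\log n)$ over $\{-1,1\}^n$. The first bound improves the exponent $O(n/d^2+d\log d)$ of Podolskii and Proskurin, which is tight for $d=O((n/\log n)^{1/3})$. The second also improves the exponent $\tilde O((n/d)^{2/3})$ of Servedio, Tan and Thaler, and matches their lower bound. For $d\ge 2\log(n+1)$ the same bounds hold for decision trees with $n$ internal nodes.

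On the Hamming ball $\{0,1\}^n_{\le k}$, lower bounds for degrees above $\sqrt k$ were left open by Podolskii and Proskurin. We prove that $\log W=\Theta(\sqrt k\log(1+n^{1/3}/\sqrt k))$ for every $d\ge 7\sqrt k$, and we give the corresponding result for $\pm1$ variables.
\end{abstract}

\section{Introduction}

This paper is about the cost of writing a Boolean function as the sign of a polynomial. The cost depends on whether bits are encoded by $0,1$ or by $\pm1$, so we keep track of two bases of the real functions on $\{0,1\}^n$. The \emph{basis $01$} consists of the monomials $x^S=\prod_{i\in S}x_i$, and the \emph{basis $\pm$} consists of the characters $\chi_S=\prod_{i\in S}(1-2x_i)$.

\begin{definition}
Let $X\subseteq\{0,1\}^n$ and $f\colon X\to\{-1,1\}$. A polynomial threshold function (PTF) for $f$ in a basis $B\in\{01,\pm\}$ is an integer combination $p$ of basis functions such that $f(x)p(x)>0$ for all $x\in X$. Its degree is the largest $|S|$ that occurs, and its weight is the sum of the absolute values of its coefficients.
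\end{definition}

Degree and weight govern the size of threshold circuits~\cite{BS92}, the power of oracle computations~\cite{Beigel94}, and the running time and mistake bound of online learning algorithms~\cite{KS06}. A basic class for which one of the two parameters can be traded for the other is that of \emph{decision lists}.

\begin{definition}
A decision list on $x_1,\ldots,x_n$ is a sequence of rules $(\ell_1,b_1),\ldots,(\ell_s,b_s)$, where $b_i\in\{-1,1\}$, the conditions $\ell_1,\ldots,\ell_{s-1}$ are literals, and $\ell_s$ is the constant $1$. Its value at $x$ is $b_i$ for the least $i$ with $\ell_i(x)=1$.
\end{definition}

Let $W_B(n,d)$ be the least $W$ such that every decision list on $n$ variables has a PTF on the whole cube of degree at most $d$ and weight at most $W$ in the basis $B$. Beigel~\cite{Beigel94} showed that $\log W_B=\Omega(n/d^2)$. Klivans and Servedio~\cite{KS06} matched this up to logarithmic factors for $d\le n^{1/3}$. Podolskii and Proskurin~\cite{PP22} sharpened their construction to $\log W_{01}=O(n/d^2+d\log d)$, which is tight for $d=O((n/\log n)^{1/3})$. For larger degrees there were gaps in both bases. In the basis $01$, Amano~\cite{Amano23} proved $\log W_{01}=\Omega(n^{1/3})$ for every degree, while the best exponent given by~\cite{PP22} is $n^{1/3}\log^{2/3}n$. In the basis $\pm$ the gap was polynomial. Servedio, Tan and Thaler~\cite{STT12} proved $\log W_\pm=\tilde O((n/d)^{2/3})$ for $d\ge n^{1/4}$, where $\tilde O$ hides powers of $\log n$, and $\log W_\pm=\Omega(\sqrt{n/d})$ for $d=o(n/\log^2n)$.

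The same question arises for sparse inputs, that is, on the Hamming ball $\{0,1\}^n_{\le k}$ of strings with at most $k$ ones. We write $W_B(n,k,d)$ for the analogous quantity there. Long and Servedio~\cite{LS14} studied weights on this domain in degree one. Podolskii and Proskurin~\cite{PP22} showed that $\log W_{01}(n,k,d)$ is $\Omega(n/d^2)$ when $d$ is below a small multiple of $\sqrt k$, and $O(\sqrt k\log n)$ when $d$ is above a large multiple of $\sqrt k$. They asked for a lower bound in the second range.

\paragraph*{Our results}

On the cube we close both gaps. For all $n\ge2$ and $1\le d\le n$ we prove (Corollary~\ref{cor:cube})
\[
\log W_{01}(n,d)=\Theta\Big(\frac n{d^2}+n^{1/3}\Big),\qquad
\log W_{\pm}(n,d)=\Theta\Big(\frac n{d^2}+\sqrt{\frac nd}+\log n\Big).
\]
The new part is the upper bound. For instance, at $d=\sqrt n$ the exponent in the basis $\pm$ drops from $\tilde O(n^{1/3})$ to the optimal $O(n^{1/4})$. The upper bound extends to every decision tree with $n$ internal nodes, at the price of adding less than $\log(n+1)$ to the degree (Theorem~\ref{thm:tree}).

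On Hamming balls we prove new upper and lower bounds. For $2\le k\le n$ and $7\sqrt k\le d\le n$ they give (Corollary~\ref{cor:ball})
\begin{align*}
\log W_{01}(n,k,d)&=\Theta\Big(\sqrt k\,\log\Big(1+\frac{n^{1/3}}{\sqrt k}\Big)\Big),\\
\log W_{\pm}(n,k,d)&=\Theta\Big(\sqrt k\,\log\Big(1+\sqrt{\frac n{dk}}\Big)\Big)+O(\log n).
\end{align*}
The term $O(\log n)$ appears only in the upper bound, and it is absorbed when $d\le n^{1-\Omega(1)}$. In particular, for $k\le n^{2/3-\Omega(1)}$ the weight $n^{O(\sqrt k)}$ of~\cite{PP22} is optimal however large the degree is. For $d<\sqrt k/2$ the ball behaves like the cube in both bases.

\paragraph*{Our techniques}

The upper bounds keep the block decomposition of~\cite{KS06}. They also keep the idea, brought to this problem in~\cite{PP22} from work of Sherstov~\cite{Sherstov20}, of a polynomial whose error decays with the number of true literals. We use the squared Fej\'er kernel for this purpose; polynomials with the same property appear in work of Borwein, Erd\'elyi and K\'os~\cite{BEK99}. We evaluate the kernel at a power of an average of literals. In the basis $\pm$, taking a power costs degree and no weight. Integer coefficients are obtained at the very end, by the sampling argument of Bruck and Smolensky~\cite{BS92}.

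The powering step is a symmetric form of a known device, which is to compute small conjunctions exactly and approximate the conjunction of the results~\cite{STT12,BW17,BMTW19,HV22}. The closest result is that of Huang and Viola~\cite{HV22}. They approximate OR on $h$ bits to error $\varepsilon$ with degree $O(d)$ and weight $2^{O(h\log(1/\varepsilon)/d)}$ in the basis $\pm$, for $d\ge\sqrt{h\log(1/\varepsilon)}$. Inserting this into~\cite{KS06} would give our bound for the cube in that basis up to logarithmic factors in the exponent, although we have not seen this stated.

The lower bound follows Beigel's doubling argument. As in~\cite{PP22}, it stays inside the ball by moving ones from old blocks to new ones, and as in~\cite{STT12}, it uses an inequality of Markov type that takes the size of coefficients into account. The new step is to run the argument on distributions, in which every one is spread uniformly over a private set of positions. Removing an old one is then as hard for the polynomial to detect as inserting a new one. This bounds an associated univariate polynomial on a large complex disk.

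\paragraph*{Organization}

Section~\ref{sec:prelim} collects notation and tools. Section~\ref{sec:cube} treats the cube, and Section~\ref{sec:ball} treats Hamming balls. Section~\ref{sec:disc} lists what remains open. Two proofs are deferred to Appendix~\ref{sec:app}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $n\ge2$, $1\le d\le n$ and $2\le k\le n$ are integers, $[n]=\{1,\ldots,n\}$, and $\log$ is to base $2$. The implied constants in our theorems are absolute. We may assume that no variable occurs twice in a decision list, since a second occurrence, when reached, is either always false or always true. Thus $s\le n+1$.

Literals are identified with the polynomials $x_i$ and $1-x_i$. For a real function $p$ on the cube, $\|p\|_B$ is the sum of the absolute values of its coefficients in the basis $B$. The degree of $p$ does not depend on the basis. Both bases are closed under multiplication and consist of functions bounded by $1$, so
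\[
\|pq\|_B\le\|p\|_B\|q\|_B\qquad\text{and}\qquad |p(x)|\le\|p\|_B .
\]
Every literal $\ell$ has $\|\ell\|_\pm=1$ and $\|\ell\|_{01}\le2$.

To treat the bases together, put
\[
\Phi_{01}=n^{1/3},\qquad \Phi_\pm=\sqrt{n/d},\qquad \Lambda_B=\sqrt k\,\log\big(1+\Phi_B/\sqrt k\big).
\]
We drop the subscript when $B$ is fixed. Note that $1\le\Phi\le\sqrt n$. Since $n/d^2=\Phi_{01}^3/d^2=\Phi_\pm^2/d$, in both bases
\begin{equation}\label{eq:cross}
n/d^2\ge\Phi\ \text{ if } d\le\Phi,\qquad n/d^2\le\Phi\ \text{ if } d\ge\Phi.
\end{equation}
Concavity of the logarithm gives
\begin{equation}\label{eq:lambda}
\min(\Phi,\sqrt k)\le\Lambda\le2\Phi,\qquad \Lambda\ge\log(1+\Phi).
\end{equation}

The next lemma lets us work with real coefficients. It is essentially due to Bruck and Smolensky~\cite{BS92}, and the short proof is in Appendix~\ref{sec:app}.

\begin{lemma}\label{lem:round}
Let $f\colon X\to\{-1,1\}$ with $X\subseteq\{0,1\}^n$, and let $p$ be a real polynomial with $f(x)p(x)\ge1$ on $X$. Then $f$ has a PTF in the basis $B$ of degree at most $\deg p$ and weight at most $\lceil 2n\|p\|_B^2\rceil$.
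\end{lemma}

The Chebyshev polynomials are given by $T_0=1$, $T_1(z)=z$ and $T_r(z)=2zT_{r-1}(z)-T_{r-2}(z)$. They satisfy $|T_r|\le1$ on $[-1,1]$, $T_r(1)=1$ and $T_r'(1)=r^2$. We also need Markov's inequality: a real polynomial $Q$ of degree at most $D$ has $|Q'(0)|\le2D^2\max_{[0,1]}|Q|$. See~\cite{Rivlin90} for these facts.

\begin{definition}
For $r\ge1$, the Fej\'er polynomial is $F_r(u)=\dfrac{1-T_r(1-2u)}{2r^2u}$.
\end{definition}

\begin{lemma}\label{lem:fejer}
$F_r$ is a polynomial of degree $r-1$ with $F_r(0)=1$ and $0\le F_r(u)\le1/(r^2u)$ for $0<u\le1$. If $q$ is a function on the cube with $\|q\|_B\le a$, where $a\ge1$, then $\|F_r(q)\|_B\le(7a)^r$.
\end{lemma}
\begin{proof}
The first sentence follows from the three listed properties of $T_r$. Let $w_r$ be the sum of the absolute values of the coefficients of $T_r(1-2u)$ as a polynomial in $u$. Then $w_0=1$, $w_1=3$ and $w_r\le6w_{r-1}+w_{r-2}$, so $w_r\le7^r$. The corresponding sum for $F_r$ is at most $w_r$, and $\|q^j\|_B\le a^r$ for $j\le r$. \qed
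\end{proof}

An \emph{$h$-counter} is a sum of fewer than $h$ literals, with repetitions allowed. An integer $m\ge1$ is \emph{admissible} for the basis $B$ if $B=\pm$ or $m=1$.

\begin{lemma}\label{lem:power}
Let $h,m\ge1$ be integers and $v(t)=(1-t/h)^m$. For $0\le t\le h$ we have $v(t)\ge0$ and
\[
1-\frac{mt}h\le v(t)\le\frac1{1+mt/h}.
\]
If $m$ is admissible for $B$, then $\|v(t(x))\|_B\le2$ for every $h$-counter $t(x)$.
\end{lemma}
\begin{proof}
The left inequality is Bernoulli's, and the right one follows from $v(t)\le e^{-mt/h}$. The function $1-t(x)/h$ is an average of $h$ functions, each a literal or the constant $1$. Its norm is therefore at most $1$ in the basis $\pm$ and at most $2$ in the basis $01$. \qed
\end{proof}

\section{Decision lists on the Boolean cube}\label{sec:cube}

The result that we improve in this section is the following.

\begin{theorem}[{\cite[Corollary 2]{PP22}}]
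For $d<\sqrt n$ we have $\log W_{01}(n,d)=O(n/d^2+d\log d)$.
\end{theorem}

Its proof cuts the list into blocks of $h\approx d^2$ rules. Within a block, each rule is multiplied by a polynomial in the number of earlier true literals, which suppresses all true rules except the first. The blocks are then added with geometrically decreasing coefficients.

There are two losses. Expanding the inner polynomial and clearing its denominators costs $h^{O(\sqrt h)}$, which is the source of the term $d\log d$. Also, the weight of the inner polynomial is exponential in its degree, so degree beyond $n^{1/3}$ is of no use. We avoid the first loss by keeping real coefficients until the end. To avoid the second, we give the inner polynomial two parameters $r$ and $m$, of which only $r$ affects the weight.

Say that a univariate polynomial $K$ \emph{decays up to $\tau$} if $K(0)=1$ and $|K(t)|\le1/(4t^2)$ for all integers $1\le t\le\tau$.

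\begin{lemma}\label{lem:kernel}
Let $r\ge2$ be an integer, let $m$ be admissible for $B$, and let $h=\lfloor r^2m/2\rfloor$. There is a polynomial $K$ of degree $2rm$ that decays up to $h$ and satisfies $\|K(t(x))\|_B\le4\cdot21^{2r}$ for every $h$-counter $t(x)$.
\end{lemma}
\begin{proof}
With $v$ as in Lemma~\ref{lem:power}, put
\[
K(t)=\big(v(t)\,F_r(1-v(t))\big)^2 .
\]
The degree is $2(m+(r-1)m)=2rm$, and $K(0)=1$. For $1\le t\le h$ we have $0<1-v(t)\le1$, so Lemmas~\ref{lem:fejer} and~\ref{lem:power} give
\[
0\le v(t)F_r(1-v(t))\le\frac{v(t)}{r^2(1-v(t))}\le\frac h{r^2mt}\le\frac1{2t}.
\]
After we substitute a counter for $t$, we have $\|v\|_B\le2$ and $\|1-v\|_B\le3$. The norm bound now follows from Lemma~\ref{lem:fejer}. \qed
\end{proof}

Next comes the outer construction of~\cite{KS06,PP22}, in a form that also applies to balls. Fix a list $L$ and an integer $h\ge1$. Rule $i$ belongs to \emph{block} $\lceil i/h\rceil$. Let $t_i$ be the sum of the literals $\ell_j$ over all $j<i$ in the block of $i$. This is an $h$-counter, and every input $x$ has two properties.
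\begin{description}
\item[(P1)] The least $i$ with $\ell_i(x)=1$ satisfies $L(x)=b_i$ and $t_i(x)=0$.
\item[(P2)] If $i<i'$ lie in one block and $\ell_i(x)=1$, then $t_i(x)<t_{i'}(x)$.
\end{description}

\begin{lemma}\label{lem:outer}
Let $X\subseteq\{0,1\}^n$ and $A\ge1$, and let $K$ decay up to $\tau$. Suppose that for all $i$ we have $t_i\le\tau$ on $X$ and $\|K(t_i)\|_B\le A$. Then $L$ has a PTF on $X$ in the basis $B$ of degree at most $1+\deg K$ and weight $2^{O(n/h+\log A+\log n)}$.
\end{lemma}
\begin{proof}
Let $N\le n/h+1$ be the number of blocks, and put
\[
P_j=\sum_{i\text{ in block }j}b_i\,\ell_i\,K(t_i),\qquad p=8\sum_{j=1}^N5^{N-j}P_j .
\]
Fix $x\in X$, and let $j$ be the block of the first true rule. All $P_{j'}$ with $j'<j$ vanish at $x$. By (P2), the true rules of any one block have distinct counters in $\{0,\ldots,\tau\}$. Since $\sum_{t\ge1}1/(4t^2)<1/2$, we get $|P_{j'}(x)|\le3/2$ for every $j'$. Using (P1) as well, we get $L(x)P_j(x)\ge1/2$. Hence
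\[
L(x)p(x)\ge8\cdot5^{N-j}\Big(\frac12-\frac32\sum_{a\ge1}5^{-a}\Big)=5^{N-j}\ge1 .
\]
Finally, $\|p\|_B\le16(n+1)5^{n/h}A$, and we apply Lemma~\ref{lem:round}. \qed
\end{proof}

It remains to choose the parameters.

\begin{theorem}\label{thm:upper}
In both bases, $\log W_B(n,d)=O(n/d^2+\Phi_B+\log n)$ for all $1\le d\le n$.
\end{theorem}
\begin{proof}
If $d\le4$, apply Lemma~\ref{lem:outer} with $h=1$, $K=1$ and $\tau=0$. This gives degree $1$ and weight $2^{O(n)}$.

Let $d\ge5$ and $D=\lfloor(d-1)/2\rfloor$, so that $D\ge\max(2,d/3)$. Put
\[
r=\min(D,\lceil\Phi\rceil+1),\qquad
m=\begin{cases}1,&B=01,\\ \lfloor D/r\rfloor,&B=\pm.\end{cases}
\]
Then $2\le r\le3\Phi$ and $r\ge\min(d/3,\Phi)$. Take $h$ and $K$ from Lemma~\ref{lem:kernel}, and note that $h\ge r^2m/4$. Lemma~\ref{lem:outer} with $\tau=h$ gives a PTF of degree at most $1+2rm\le1+2D\le d$ and weight $2^{O(n/h+\Phi+\log n)}$.

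In the basis $01$ we have $n/h\le4n/r^2=O(n/d^2+n/\Phi^2)$, and $n/\Phi^2=\Phi$. In the basis $\pm$ we have $m\ge D/(2r)$, so $h\ge rd/24$. Thus $n/h=O(n/d^2+n/(d\Phi))$, and $n/(d\Phi)=\Phi$. \qed
\end{proof}

One list shows that this bound is optimal for every degree.

\begin{definition}
The function ODD-MAX-BIT is the decision list $\OMB_n(x)=(-1)^{\max\{i\,:\,x_i=1\}}$, where the maximum of the empty set is $0$.
\end{definition}

\begin{corollary}\label{cor:cube}
For all $1\le d\le n$,
\[
\log W_{01}(n,d)=\Theta\big(n/d^2+n^{1/3}\big),\qquad
\log W_\pm(n,d)=\Theta\big(n/d^2+\sqrt{n/d}+\log n\big).
\]
\end{corollary}
\begin{proof}
The upper bounds are Theorem~\ref{thm:upper}. The lower bounds $\Omega(n/d^2)$ and $\Omega(\Phi)$ go back to~\cite{Beigel94,STT12,Amano23}. They also follow, for all $d$, from Theorem~\ref{thm:lower} below with $k=n$. Indeed, in that case $\Lambda\ge\Phi$ by~\eqref{eq:lambda}, and $n/d^2\le4$ unless $d<\sqrt n/2$.

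For the term $\log n$, suppose that a PTF $p$ for $\OMB_n$ contains fewer than $n$ characters. By linear algebra over $\mathbb F_2$, some nonzero $a\in\{0,1\}^n$ satisfies $p(x\oplus a)=p(x)$ for all $x$. Let $i$ be the last position with $a_i=1$. Let $x$ have a single one in position $i-1$, or let $x=0^n$ if $i=1$. Then $\OMB_n(x)\ne\OMB_n(x\oplus a)$, a contradiction. So $W_\pm(n,d)\ge n$. \qed
\end{proof}

Theorem~\ref{thm:upper} can be fed into the Expanded-Winnow algorithm~\cite[Theorem 2]{KS06}, which learns PTFs of degree $d$ and weight $W$ in time $n^{O(d)}$ per example with $O(W^2d\log n)$ mistakes. For $d=\lceil n^{1/3}\rceil$ the mistake bound $2^{O(n^{1/3}\log n)}$ obtained this way in~\cite{PP22} becomes $2^{O(n^{1/3})}$.

The construction also applies to decision trees. Recall their \emph{rank}~\cite{EH89}. A leaf has rank $0$. A node whose children have ranks $\rho_1,\rho_2$ has rank $\max(\rho_1,\rho_2)$ if $\rho_1\ne\rho_2$, and rank $\rho_1+1$ otherwise. Decision lists are trees of rank at most $1$, and a tree with $n$ internal nodes has rank at most $\log(n+1)$.

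\begin{theorem}\label{thm:tree}
Let $f$ be computed by a decision tree of rank $\rho$ with $n$ internal nodes, and let $1\le d\le n$. In both bases, $f$ has a PTF of degree at most $d+\rho-1$ and weight $2^{O(n/d^2+\Phi_B+\log n)}$.
\end{theorem}

Blum~\cite{Blum92} showed that such a tree is a list of conjunctions of width $\rho$. Substituting these conjunctions for variables would multiply the degree by $\rho$. We avoid this with counters that remain linear and weight each literal by a number of leaves. Weights on the edges of a tree play a related role in quantum query algorithms~\cite{CMP22}. The proof is in Appendix~\ref{sec:app}. Applying the theorem with $\lceil d/2\rceil$ in place of $d$ shows that for $d\ge2\log(n+1)$ the formulas of Corollary~\ref{cor:cube} also describe the worst decision tree with $n$ internal nodes.

\section{Decision lists on Hamming balls}\label{sec:ball}

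We now restrict the inputs to $\{0,1\}^n_{\le k}$. Once the degree passes a constant multiple of $\sqrt k$, the right exponent turns out to be $\Lambda_B$. By~\eqref{eq:lambda} it has the order of $\Phi_B$ for $k\ge\Phi_B^2$. For smaller $k$ it depends on $n$ only logarithmically.

\subsection{Upper bound}

On the ball the counters can be kept below $2k+1$, however long the blocks are. So we rescale the argument of the Fej\'er polynomial to fit this shorter range. The scaling factor $\lambda$ affects the weight and leaves the degree unchanged.

\begin{lemma}\label{lem:ballkernel}
Let $\lambda\ge1$ be an integer, let $m$ be admissible for $B$, and let $h=2km\lambda$. There is a polynomial $K$ of degree at most $6m\sqrt k$ that decays up to $2k$ and satisfies $\|K(t(x))\|_B\le(2\lambda)^{O(\sqrt k)}$ for every $h$-counter $t(x)$.
\end{lemma}
\begin{proof}
Let $r=\lceil\sqrt{8k}\rceil$, and take $v$ from Lemma~\ref{lem:power}. Put $u(t)=\lambda(1-v(t))$ and $K(t)=F_r(u(t))^2$. Then $K(0)=1$ and $\deg K=2(r-1)m\le6m\sqrt k$.

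For $1\le t\le2k$ the number $mt/h=t/(2k\lambda)$ is at most $1$. By Lemma~\ref{lem:power}, $1-v(t)$ lies between $mt/(2h)$ and $mt/h$. Therefore $t/(4k)\le u(t)\le1$, and
\[
0\le F_r(u(t))\le\frac{4k}{r^2t}\le\frac1{2t}.
\]
For a counter $t(x)$ we have $\|u(t(x))\|_B\le3\lambda$, so $\|K(t(x))\|_B\le(21\lambda)^{2r}$. \qed
\end{proof}

\begin{theorem}\label{thm:ballupper}
If $d\ge7\sqrt k$, then $\log W_B(n,k,d)=O(\Lambda_B+\log n)$ in both bases.
\end{theorem}
\begin{proof}
If $\Phi\le\sqrt k$, then $d\ge\Phi$, and $n/d^2\le\Phi\le\Lambda$ by~\eqref{eq:cross} and~\eqref{eq:lambda}. In this case Theorem~\ref{thm:upper} suffices. So assume that $y=\Phi/\sqrt k>1$.

Suppose the list has more than $k$ negated variables. On the ball, one of the first $k+1$ of these literals is always true. We may therefore replace the $(k+1)$st by the constant $1$ and delete all later rules. Now the list has at most $k$ negated variables. At most $k$ unnegated ones are true at any point of the ball, so every counter $t_i$ is at most $2k$ there.

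Put $m=1$ if $B=01$, and $m=\lfloor d/(7\sqrt k)\rfloor\ge d/(14\sqrt k)$ if $B=\pm$. Let $\lambda=\lceil n/(k^{3/2}m)\rceil$. The ratio $n/(k^{3/2}m)$ equals $y^3$ in the first case and is at most $14y^2$ in the second, so $\lambda\le15y^3$. For $h=2km\lambda$ we have $n/h\le\sqrt k$. Lemmas~\ref{lem:ballkernel} and~\ref{lem:outer} give a PTF of degree at most $1+6m\sqrt k\le d$. The logarithm of its weight is $O(\sqrt k\log(30y^3)+\log n)=O(\Lambda+\log n)$. \qed
\end{proof}

\subsection{Lower bound}

We show that no increase of the degree brings the exponent below the order of $\Lambda_B$. The argument does not use any result of Section~\ref{sec:cube}.

\begin{theorem}\label{thm:lower}
Let $p$ be a PTF for $\OMB_n$ on $\{0,1\}^n_{\le k}$ of degree at most $d$ and weight $W$ in the basis $B$. Then $\log W=\Omega(\Lambda_B)$. If $d<\sqrt k/2$, then moreover $\log W=\Omega(n/d^2+\Phi_B)$.
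\end{theorem}

The proof rests on two lemmas. The first says that a bounded polynomial with a steep slope must be large on large circles, whatever its degree.

\begin{lemma}\label{lem:markov}
Let $Q$ be a real polynomial with $|Q|\le2$ on $[0,1]$ and $|Q'(0)|\ge\kappa\ge1$. Then $\max_{|z|=R}|Q(z)|\ge R^{\sqrt{\kappa/8}}$ for every $R\ge2$.
\end{lemma}
\begin{proof}
Let $D=\lfloor\sqrt{\kappa/8}\rfloor$, and suppose that the maximum is less than $R^{D+1}$. By Cauchy's estimate, the coefficients of $Q=\sum_jq_jz^j$ satisfy $|q_j|<R^{D+1-j}$. If $D=0$, this gives $|Q'(0)|<1$, which is false. If $D\ge1$, we use $\sum_{j>D}|q_j|<2$. It shows that $\sum_{j\le D}q_jz^j$ is less than $4$ in absolute value on $[0,1]$. Markov's inequality then gives $\kappa\le|q_1|<8D^2\le\kappa$, again a contradiction. \qed
\end{proof}

The second lemma is the doubling argument. Here $\kappa$ is the number of ones in the input, $g$ is the number of positions over which each of them is spread, and $N$ is the number of blocks.

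\begin{lemma}\label{lem:tokens}
Let $p$ be as in Theorem~\ref{thm:lower}. Let $\kappa,g,N$ be positive integers with $\kappa\le k$ and $2\kappa gN\le n$, and suppose that $W<2^{N-1}$. Then:
\begin{enumerate}
\item[(a)] $\kappa\le4d^2$;
\item[(b)] if $B=01$ and $g\ge3$, then $W\ge(g-1)^{\sqrt{\kappa/8}}$;
\item[(c)] if $B=\pm$, then $W\ge R^{\sqrt{\kappa/8}}e^{-2dR/g}$ for every $R\ge2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Cut the first $2\kappa gN$ positions into $N$ consecutive blocks of length $2\kappa g$. Block $j$ has $\kappa g$ positions of the same parity as $j$. Split them into cells $C_{j,1},\ldots,C_{j,\kappa}$ of size $g$.

For $J\in[N]^\kappa$ define a distribution $\mu_J$ on the ball as follows. Independently for each $a\in[\kappa]$, put a one at a uniformly random position of $C_{J_a,a}$. Set all other bits to zero. Let $G(J)=\E_{\mu_J}p$. On the support of $\mu_J$ the function $\OMB_n$ equals $(-1)^{\max J}$, where $\max J=\max_aJ_a$. Since $p$ takes integer values,
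\begin{equation}\label{eq:sign}
1\le(-1)^{\max J}G(J)\le W .
\end{equation}
Let $M_j$ be the maximum of $|G(J)|$ over all $J$ with $\max J=j$. We have $M_1\ge1$ and $M_N<2^{N-1}$, so $M_{j+1}<2M_j$ for some $j<N$. Fix this $j$, and fix $J$ with $\max J=j$ and $|G(J)|=M_j$.

For $I\subseteq[\kappa]$, let $J^I$ be obtained from $J$ by changing the coordinates in $I$ to $j+1$. For a function $\phi$ on the cube, define
\[
E_\phi(z)=\sum_{I\subseteq[\kappa]}z^{|I|}(1-z)^{\kappa-|I|}\,\E_{\mu_{J^I}}\phi,
\qquad\text{and put}\qquad Q(z)=\frac{E_p(z)}{G(J)} .
\]
By~\eqref{eq:sign} and the choice of $J$, we have $-2<G(J^I)/G(J)<0$ for every nonempty $I$. For $z\in[0,1]$ the value $Q(z)$ is a convex combination of these ratios and $1$, so $|Q(z)|\le2$. Moreover,
\[
Q'(0)=-\kappa+\sum_{a=1}^\kappa\frac{G(J^{\{a\}})}{G(J)}\le-\kappa .
\]

The map $\phi\mapsto E_\phi$ is linear, and $|Q(z)|\le|E_p(z)|$ for all complex $z$. It remains to compute $E_\phi$ for basis functions. Write $U_a=C_{J_a,a}$ and $V_a=C_{j+1,a}$. These $2\kappa$ cells are pairwise disjoint.

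For a character, independence gives
\[
E_{\chi_S}(z)=\prod_{a=1}^\kappa\big(\alpha_a+z(\beta_a-\alpha_a)\big),\quad
\alpha_a=1-\frac{2|S\cap U_a|}g,\quad \beta_a=1-\frac{2|S\cap V_a|}g .
\]
A factor equals $1$ unless $S$ meets $U_a\cup V_a$, so $\deg E_{\chi_S}\le|S|$. Whichever basis $p$ is given in, it is a real combination of characters with $|S|\le d$. Thus $\deg Q\le d$, and Markov's inequality gives~(a).

Next, $|\alpha_a|\le1$ and $\sum_a|\beta_a-\alpha_a|\le2|S|/g$, so $|E_{\chi_S}(z)|\le e^{2|S||z|/g}$. If $B=\pm$, it follows that $|Q(z)|\le We^{2dR/g}$ for $|z|=R$. Lemma~\ref{lem:markov} gives~(c).

For a monomial, $E_{x^S}=0$ unless $S$ lies in $\bigcup_a(U_a\cup V_a)$ and meets each $U_a\cup V_a$ in at most one position. In that case $E_{x^S}(z)$ is a product of $|S|$ factors, each equal to $(1-z)/g$ or $z/g$. These have absolute value at most $1$ when $|z|=g-1$. If $B=01$, it follows that $|Q|\le W$ on this circle. Lemma~\ref{lem:markov} gives~(b). \qed
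\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
We first check that $W\ge2$. On the four inputs supported in $\{1,2\}$, the function $\OMB_n$ equals $-1$ exactly once. On these inputs a signed monomial does not take both signs, and a signed character is constant or balanced. So $\log W\ge1$, and additive constants in lower bounds for $\log W$ can be ignored.

Suppose that $4d^2<k$. Take $\kappa=4d^2+1$, $g=1$ and $N=\lfloor n/(2\kappa)\rfloor$. Then $W\ge2^{N-1}$, trivially if $N=0$ and by Lemma~\ref{lem:tokens}(a) otherwise. This recovers the bound of~\cite{PP22}:
\begin{equation}\label{eq:small}
\log W=\Omega(n/d^2)\qquad\text{if } 4d^2<k .
\end{equation}

We now prove that $\log W=\Omega(\Lambda)$ for every $d$. By~\eqref{eq:lambda} we may assume that $\Phi\ge64$. Put
\[
\kappa=\min\big(k,\lfloor(\Phi/64)^2\rfloor\big)\ge1,\qquad y=\Phi/\sqrt\kappa\ge64 .
\]
If $\kappa>4d^2$, then $4d^2<k$ and $d<\Phi$. Hence $n/d^2\ge\Phi\ge\Lambda/2$, and~\eqref{eq:small} suffices. So assume that $\sqrt\kappa\le2d$.

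We have $\sqrt\kappa\log y=\Omega(\Lambda)$. This is clear if $\kappa=k$, and otherwise it follows from $\sqrt\kappa\ge\Phi/128\ge\Lambda/256$. It is therefore enough to show that $\log W=\Omega(\sqrt\kappa\log y)$. Let
\[
N=\lceil\sqrt\kappa\log y\rceil+1\le\sqrt\kappa(\log y+2)\le\frac{y\sqrt\kappa}4,\qquad
g=\Big\lfloor\frac n{2\kappa N}\Big\rfloor\ge\Big\lfloor\frac{2n}{\kappa^{3/2}y}\Big\rfloor .
\]
If $W\ge2^{N-1}$ we are done, so assume the opposite.

In the basis $01$ we have $n=\kappa^{3/2}y^3$, so $g\ge\lfloor2y^2\rfloor\ge y+1$. Lemma~\ref{lem:tokens}(b) gives $W\ge y^{\sqrt{\kappa/8}}$.

In the basis $\pm$ we have $n=d\kappa y^2$, so $g\ge\lfloor2dy/\sqrt\kappa\rfloor$. Since $2dy/\sqrt\kappa\ge y\ge64$, this implies $g\ge dy/\sqrt\kappa\ge1$. Take $R=\sqrt y$. Then $2dR/g\le2\sqrt{\kappa/y}\le\sqrt\kappa/4$, and Lemma~\ref{lem:tokens}(c) gives
\[
\ln W\ge\sqrt\kappa\Big(\frac{\ln y}6-\frac14\Big)\ge\frac{\sqrt\kappa\ln y}{10},
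\]
where we used $\ln y>4$. This proves the first assertion.

Finally, let $d<\sqrt k/2$. If $\Phi\le\sqrt k$, then $\Phi\le\Lambda$ by~\eqref{eq:lambda}. Otherwise $d<\Phi$, and $\Phi\le n/d^2$ by~\eqref{eq:cross}. In both cases the second assertion follows from the first together with~\eqref{eq:small}. \qed
\end{proof}

\begin{corollary}\label{cor:ball}
If $d<\sqrt k/2$, then $\log W_B(n,k,d)=\Theta(n/d^2+\Phi_B)$ in both bases. If $d\ge7\sqrt k$, then
\[
\log W_{01}(n,k,d)=\Theta(\Lambda_{01}),\qquad
\Omega(\Lambda_\pm)\le\log W_\pm(n,k,d)\le O(\Lambda_\pm+\log n).
\]
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:upper}, \ref{thm:ballupper} and~\ref{thm:lower}. In the first range $\Phi_B\ge n^{1/4}$, which absorbs the term $\log n$. In the second range $\Lambda_{01}\ge\frac13\log n$ by~\eqref{eq:lambda}. \qed
\end{proof}

\section{Discussion}\label{sec:disc}

On the cube only the constant in the exponent is left undetermined. On Hamming balls two gaps remain. The first is the range $\sqrt k/2\le d<7\sqrt k$. For $k$ much smaller than $n^{2/3}$, the exponent falls in this range from order $n/k$ to order $\sqrt k\log(n/k^{3/2})$. We have not optimized the constants $1/2$ and $7$, and we do not know whether the fall happens at a single value of $d/\sqrt k$.

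The second gap is the term $\log n$ in the basis $\pm$. It is absorbed when $d\le n^{1-\Omega(1)}$, by~\eqref{eq:lambda}. It is necessary when $k\ge n^{\Omega(1)}$, since the ball contains a cube of dimension $k$ and so $W_\pm(n,k,d)\ge k$. The case of $d=n^{1-o(1)}$ together with $k=n^{o(1)}$ is open.

For decision trees of unbounded rank, Theorem~\ref{thm:tree} does not settle the tradeoff when the degree is close to the rank. It would also be interesting to find the optimal weight of each individual decision list in terms of the pattern of its outputs.

\appendix

\section{Omitted proofs}\label{sec:app}

\begin{proof}[of Lemma~\ref{lem:round}]
Write $p=\sum_Sa_S\phi_S$ in the basis $B$, and let $w=\|p\|_B$. Let $\psi$ be the random function that equals $\mathrm{sign}(a_S)\phi_S$ with probability $|a_S|/w$. For $x\in X$, the variable $f(x)\psi(x)$ lies in $[-1,1]$ and has mean at least $1/w$. Let $q$ be the sum of $M=\lceil2nw^2\rceil$ independent copies of $\psi$. By Hoeffding's inequality,
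\[
\Pr[f(x)q(x)\le0]\le e^{-M/(2w^2)}<2^{-n}.
\]
A union bound shows that some outcome of $q$ is a PTF for $f$ on $X$. Its weight is at most $M$, and its degree is at most $\deg p$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:tree}]
The tree reads at most $n$ variables, so we regard $f$ as a function on $\{0,1\}^n$. Draw the tree so that the rank of each left child is at most that of its sibling. The rank then drops along every left edge, so each path from the root has at most $\rho$ left edges. Label every left edge by the literal that is true when the computation takes it.

Number the leaves $1,\ldots,n+1$ from left to right. Let $b_i$ be the output at leaf $i$, and let $c_i$ be the product of the literals on the left edges of the path to $i$. Then $\deg c_i\le\rho$ and $\|c_i\|_B\le2^\rho\le n+1$. For $j<i$, let $\ell_{j,i}$ be the literal on the left edge out of the lowest common ancestor of leaves $j$ and $i$. It is one of the factors of $c_j$. Given $h$, place leaf $i$ in block $\lceil i/h\rceil$ and define the $h$-counter
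\[
t_i=\sum_{j<i,\ j\text{ in the block of }i}\ell_{j,i}.
\]
We check (P1) and (P2), with $f$ in place of $L$ and $c_i$ in place of $\ell_i$.

Suppose that $x$ reaches leaf $i$. Then $c_i(x)=1$ and $f(x)=b_i$. For every $j<i$, the computation turns right at the lowest common ancestor of $j$ and $i$. So $\ell_{j,i}(x)=0$, and hence $c_j(x)=0$ and $t_i(x)=0$. This is (P1).

Now let $i<i'$ lie in one block, and suppose that $c_i(x)=1$. Then $\ell_{i,i'}(x)=1$. For $j<i$, the lowest common ancestor of $j$ and $i'$ is either that of $j$ and $i$ or that of $i$ and $i'$. In both cases $\ell_{j,i'}(x)\ge\ell_{j,i}(x)$. The sum $t_{i'}$ also contains the term $\ell_{i,i'}$, so $t_{i'}(x)\ge t_i(x)+1$. This is (P2).

The sign estimate in Lemma~\ref{lem:outer} used only these two properties. Replacing $\ell_i$ by $c_i$ there changes the degree bound to $\rho+\deg K$ and multiplies the bound on $\|p\|_B$ by at most $n+1$. Lemma~\ref{lem:kernel} holds for arbitrary $h$-counters. Hence the choice of $h$ and $K$ in the proof of Theorem~\ref{thm:upper}, for which $\deg K\le d-1$, gives the stated degree and weight. \qed
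\end{proof}

\end{document}
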